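\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PG}{\mathcal{G}}
\newcommand{\Q}{\mathbb{Q}}

\title{Land and Neighbor Allocation with Unacceptable Plots: An Acyclicity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Land and Neighbor Allocation with Unacceptable Plots}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Agents are assigned plots of land, and each adds her value for her plot to publicly known weights for her neighbors. Aziz (2021) gave one plot graph and one social network on which, once plots can be declared unacceptable, no deterministic mechanism is individually rational, Pareto optimal, and strategyproof. We show that such a mechanism exists if and only if no two plots are adjacent or the directed graph of positive weights is acyclic. For non-negative weights and unrestricted plot values, the same characterization holds for randomized mechanisms that satisfy the first two properties ex post and the third in expectation. In that setting, the smallest factor to which the gain from manipulation can be limited, in the worst case over plot graphs, is exactly the size of the largest strongly connected component of the network.
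\end{abstract}

\section{Introduction}

We study the assignment of plots to agents who care about both their land and the people next door. The problem is due to \citet{EPTZ20}. \citet{Aziz21} allowed agents to find outcomes unacceptable, and proved in his Theorem~1 that unacceptable plots make individual rationality (IR), Pareto optimality (PO), and strategyproofness (SP) incompatible.

That theorem concerns deterministic, exactly strategyproof mechanisms. Its proof uses one plot graph with five plots and one choice of weights, under which three agents all like each other. It therefore excludes a mechanism that works everywhere. A planner, however, has a particular map and a particular community. She needs to know whether the three properties conflict there, whether a lottery helps, and how much manipulation she has to tolerate.

The answers depend on the \emph{liking graph}, which has an arc from $i$ to $j$ if $i$ gains from living next to $j$. We take the neighbor weights to be public and consider two domains of plot values. In the \emph{veto domain}, each plot has non-negative value or is unacceptable, as in Aziz's proof. The \emph{full domain} also allows finite negative values, as his general model does. For lotteries, IR and PO are required ex post and SP in expectation. Suppose that some two plots are adjacent, since otherwise neighbors play no role. We prove the following.

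\begin{enumerate}
\item On either domain, and for weights of any sign, a deterministic IR, PO, and SP mechanism exists if and only if the liking graph is acyclic. If there is a cycle, no deterministic IR and PO mechanism limits the gain from manipulation to a factor below $2$ on the veto domain, or to any finite factor on the full domain.
\item For non-negative weights, the same characterization holds for randomized mechanisms on the full domain. On the veto domain, a cycle excludes both strategyproof lotteries and deterministic mechanisms with a finite factor, provided that two agents like each other or the plot graph has an induced path on $3k-1$ plots. Here $k$ is the length of a shortest cycle.
\item Let $s$ be the size of the largest strongly connected component of the liking graph. On every plot graph, a randomized IR and PO mechanism limits the gain to a factor $s$. For non-negative weights on the full domain, this is optimal whenever $s$ plots are pairwise adjacent. If all $n$ agents like each other equally, the factor $n$ is optimal on the full domain for every connected plot graph with at least $n$ plots.
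\end{enumerate}

\paragraph{Related Work}

The closest result is the theorem of \citet{Aziz21} discussed above. In the model of \citet{EPTZ20}, all plots are acceptable and friendship is reciprocal. They obtain a truthful and Pareto optimal variant of serial dictatorship under restrictions that include at most one friend per agent. By our results, a single pair of friends with positive weights and a single pair of adjacent plots preclude such a mechanism once plots can be vetoed and IR is required. \citet{HNR24} bound the welfare of strategyproof mechanisms for matching roommates and rooms. Their values are non-negative and there are no outside options, so IR is not at issue.

Declaring an acceptable outcome unacceptable is a classical manipulation, used for matching problems by \citet{AlBa94} and \citet{Sonm99}. In coalition formation, \citet{Rodr09} characterizes strategyproof and individually rational rules, under further axioms, through restrictions on the feasible coalitions. Our multiplicative measure of manipulation is the incentive ratio of \citet{CDZ11}.

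Two of our proofs build on known ideas. Theorem~\ref{thm:lottery} adapts the parity argument of \citet{AFPT11} for impartial selection. To handle lotteries we turn it into an alternating sum, a device familiar from work on budget balance \citep{Walk80}. The mechanism of Theorem~\ref{thm:mech} is a random serial dictatorship \citep{AbSo98} with ties passed on to later agents, as in \citet{ABH13}. We restrict it to IR allocations and to orders that respect the liking graph.

\section{Preliminaries}

\paragraph{Model}

There are agents $N=\{1,\dots,n\}$ and a finite undirected plot graph $\PG=\langle\V,\E\rangle$. An allocation $A$ gives each agent at most one plot and each plot to at most one agent. Agent $i$ has a weight $\phi_{i,j}\in\Q$ for each $j\ne i$ and a valuation $u_i$ over plots. Her utility is $0$ if she has no plot, and otherwise
\[
U_i(A)=u_i(A(i))+\sum_{j:\ \{A(i),A(j)\}\in\E}\phi_{i,j}.
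\]
A plot of value $-\infty$ is \emph{unacceptable} or \emph{vetoed}, and any other plot is \emph{accepted}. Valuations take values in $\Q_{\ge0}\cup\{-\infty\}$ in the \emph{veto domain} and in $\Q\cup\{-\infty\}$ in the \emph{full domain}.

The plot graph and the weights are fixed and public. A mechanism, which may be tailored to them, maps each profile of valuations to an allocation. A randomized mechanism maps it to a lottery over allocations.

The \emph{liking graph} $D$ has vertex set $N$ and an arc $(i,j)$ whenever $\phi_{i,j}>0$. Cycles of $D$ are directed, and two agents who like each other form a cycle of length two. We write $s$ for the size of a largest strongly connected component of $D$. Thus $D$ is acyclic exactly when $s=1$.

\paragraph{Properties}

An allocation is \emph{IR} if all utilities are non-negative. It is \emph{PO} if no allocation raises some utility without lowering another. A mechanism is IR or PO if every allocation it returns with positive probability has that property at the reported profile.

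For $\alpha\ge1$, a mechanism $f$ is \emph{$\alpha$-SP} if
\[
\mathbb{E}\big[U_i(f(u_i',u_{-i}))\big]\le\alpha\,\mathbb{E}\big[U_i(f(u))\big]
\]
for every profile $u$, agent $i$, and report $u_i'$ in the domain, where $U_i$ is computed from the true valuation $u_i$. It is \emph{SP} if it is $1$-SP. Under an $\alpha$-SP mechanism, an agent who can obtain positive expected utility by some report also obtains positive expected utility by telling the truth.

\section{Impossibility of IR, PO, and SP When There Is a Cycle}

The first three proofs share some conventions. Let $1,\dots,k$ be a shortest cycle of $D$, with indices modulo $k$, and put $p_i=\phi_{i,i+1}>0$. Any further arc between these agents would give a shorter cycle. Hence
\begin{equation}\label{eq:chord}
\phi_{i,j}\le0\quad\text{for all distinct } i,j\in\{1,\dots,k\}\text{ with } j\ne i+1.
\end{equation}
Agents outside the cycle veto all plots, so an IR mechanism never places them.

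When we work on one edge $\{a,b\}\in\E$, everyone vetoes all other plots. We then write a valuation as $(u_i(a),u_i(b))$, and write $[i,j]$ for the allocation with $i$ on $a$ and $j$ on $b$.

Our first theorem applies to every cycle and every edge, whatever the signs of the other weights.

\begin{theorem}\label{thm:det}
Suppose that $\PG$ has an edge and $D$ has a cycle. Then no deterministic IR and PO mechanism is $\alpha$-SP on the veto domain for any $\alpha<2$, and none is $\alpha$-SP on the full domain for any finite $\alpha$.
\end{theorem}

\begin{proof}
Take a deterministic IR, PO, and $\alpha$-SP mechanism, and work on an edge $\{a,b\}$. Put $K=\max_{i\ne j}|\phi_{i,j}|$ and $c_i=\max\{0,-\phi_{i,i-1}\}$. Choose rationals $T>3\alpha K$ and $\eta>0$ such that $\alpha\eta<c_i$ whenever $c_i>0$.

First let each agent $i$ on the cycle report $R_i=(c_i+\eta,-\infty)$. By IR plot $b$ is empty, and by PO someone gets $a$. Rotate the names so that this is agent~1. From now on, agents $3,\dots,k$ keep their reports, so only agents 1 and 2 can get $b$.

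Fix rationals $x,y$ with $y\le0<x<p_1+y$. On the veto domain, take $y=0$. Agents 1 and 2 use the following valuations.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{3}{c}{agent 1} & \multicolumn{2}{c}{agent 2}\\
 & $R_1$ & $H_1$ & $X$ & $R_2$ & $H_2$\\
\midrule
plot $a$ & $c_1+\eta$ & $T$ & $x$ & $c_2+\eta$ & $T$\\
plot $b$ & $-\infty$ & $0$ & $y$ & $-\infty$ & $c_2$\\
\bottomrule
\end{tabular}
\end{center}
We determine the outcome at four profiles.
\begin{enumerate}
\item \emph{At $(H_1,R_2)$, agent 2 has utility $0$.} Agent 1 obtains $T>\alpha K$ by reporting $R_1$, and without $a$ her utility is at most $K$. So she gets $a$, and agent 2 gets no plot.

\item \emph{At $(X,R_2)$, the outcome is $[2,1]$.} Agent 1 obtains $x>0$ by reporting $R_1$, so her utility is positive. If she got $a$, then $b$ would be empty. The allocation $[2,1]$ would then be a Pareto improvement, as it gives her $p_1+y>x$ and gives agent 2 at least $\eta$. So agent 1 gets $b$. Since $y\le0$ and her utility is positive, \eqref{eq:chord} shows that agent 2 gets $a$.

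\item \emph{At $(X,H_2)$, the outcome is $[2,1]$.} By item 2, agent 2 obtains at least $T-K>2\alpha K$ by reporting $R_2$. Without $a$ her utility is at most $c_2+K\le2K$, so she gets $a$. Suppose that $b$ is empty.
\begin{enumerate}
\item If $\phi_{2,1}\ge0$, placing agent 1 on $b$ is a Pareto improvement.
\item If $\phi_{2,1}<0$, agent 2 has utility exactly $\eta$ at $(X,R_2)$. By reporting $H_2$ there, she obtains $c_2+\eta>\alpha\eta$.
\end{enumerate}
Both cases are contradictory, so agent 1 gets $b$.

\item \emph{At $(H_1,H_2)$, the outcome is $[1,2]$.} If agent 2 got $a$, then at $(H_1,R_2)$ she would obtain at least $\eta$ by reporting $H_2$. This is impossible by item~1. By item 3, agent 1 obtains $p_1$ by reporting $X$, so her utility is positive. On $b$ this would need agent 2 on $a$. Hence agent 1 gets $a$. If $b$ were empty, placing agent 2 there would give agent 2 utility $c_2+\phi_{2,1}\ge0$ and would benefit agent 1. By PO, agent 2 gets $b$.
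\end{enumerate}
At $(X,H_2)$, agent 1 has utility $p_1+y$ by item 3. By item 4 she obtains $p_1+x$ by reporting $H_1$. Therefore
\[
\alpha\ge\frac{p_1+x}{p_1+y}.
\]
On the veto domain, letting $x$ increase to $p_1$ gives $\alpha\ge2$. On the full domain, take $x=\delta$ and $y=2\delta-p_1$. The right-hand side is then unbounded as $\delta$ decreases to $0$.\qed
\end{proof}

We next show that vetoes alone can also defeat lotteries and every finite factor. Two friends and two adjacent plots are enough. For longer cycles, a sufficiently long street is enough.

\begin{theorem}\label{thm:veto}
Let all weights be non-negative, and let $D$ have a shortest cycle of length $k$. Suppose that $k=2$ and $\PG$ has an edge, or that $k\ge3$ and $\PG$ has an induced path on $3k-1$ plots. Then, on the veto domain,
\begin{enumerate}
\item[(i)] no randomized mechanism is IR, PO, and SP;
\item[(ii)] no deterministic mechanism is IR, PO, and $\alpha$-SP for any finite $\alpha$.
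\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The case $k=2$.} Work on an edge $\{a,b\}$, and let $R_i=(p_i/2,-\infty)$.

For (i), let $P_i=(p_i/2,0)$. At $(P_1,R_2)$, the allocation $[2,1]$ gives utilities $p_1$ and $3p_2/2$ and dominates every other IR allocation. It is therefore chosen with certainty. By SP, agent 2 has expected utility at least $3p_2/2$ at $(P_1,P_2)$. This is her maximum utility, and only $[2,1]$ attains it. So $[2,1]$ has probability one at $(P_1,P_2)$. Exchanging the roles of the agents shows the same for $[1,2]$, a contradiction.

For (ii), we may assume by PO that agent 1 gets $a$ at $(R_1,R_2)$. Let $Z=(0,-\infty)$ and $H=(T,0)$, where $T>\alpha p_2$.
\begin{enumerate}
\item At $(R_1,H)$, agent 2 does not get $a$, since otherwise she could raise her utility from $0$ at $(R_1,R_2)$. Among the remaining IR allocations, $[1,2]$ dominates the others, so it is chosen.
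\item At $(Z,H)$, agent 1 obtains $p_1$ by reporting $R_1$. Her utility is therefore positive, which forces $[1,2]$. Agent 2 has utility $p_2$.
\item At $(Z,R_2)$, plot $b$ is empty and agent 1 has utility $0$. By PO, agent 2 gets $a$.
\end{enumerate}
At $(Z,H)$, agent 2 thus obtains $T>\alpha p_2$ by reporting $R_2$, a contradiction.

\smallskip
\emph{The case $k\ge3$.} A mechanism as in (i) or (ii) has the following property.
\begin{itemize}
\item[$(*)$] Suppose that every allocation returned at some profile gives agent $i$ utility $0$ or $t$, where $t>0$. If a misreport gives her $t$ with certainty, then so does her true report.
\end{itemize}
For (i), this holds because her expected utility is at least $t$. For (ii), it holds because her utility is positive.

Divide the induced path into $k$ blocks, with one unused plot between consecutive blocks. The first block is a row $w_2,w_3,\dots,w_k,w_1$, in this order. The second is a pair $v_1,v_2$. The others are single plots $v_3,\dots,v_k$. This takes $2k+(k-1)$ plots. Since $k\ge3$, plots $w_1$ and $w_2$ are not adjacent.

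In the profile $u$, agent $i\le k$ accepts only $v_i$ and $w_i$, and
\[
u_i(w_i)=0,\qquad u_1(v_1)=u_2(v_2)=0,\qquad u_i(v_i)=p_i/2\quad(3\le i\le k).
\]
By \eqref{eq:chord} and non-negativity, agent $i+1$ is the only agent on the cycle who affects $i$ as a neighbor. In an IR allocation, utilities are therefore as follows. Agent 1 has $p_1$ if agents 1 and 2 are on $v_1$ and $v_2$. Agent $i\ge2$ has $p_i$ if agents $i$ and $i+1$ are on $w_i$ and $w_{i+1}$. Agent $i\ge3$ has $p_i/2$ on $v_i$. In all other cases the utility is $0$.
\begin{enumerate}
\item Change $u$ by letting agent 2 veto $v_2$. Agent 1 then has utility $0$ in every IR allocation. Placing each $i$ on $w_i$ gives each $i\ge2$ her maximum utility $p_i$. By PO, agent 2 obtains $p_2$ with certainty. By $(*)$, she also does so at $u$.

\item Instead, change $u$ by letting agent 1 veto $w_1$, and call this profile $u'$. We show for $i=k,k-1,\dots,3$ that agent $i$ gets $v_i$ with certainty at $u'$. Agent $i+1$ is never on $w_{i+1}$, by the veto if $i=k$ and by induction otherwise. So agent $i$ has utility $0$ or $p_i/2$. If she vetoes $w_i$, then PO gives her $v_i$, because nobody else accepts it and placing her there harms nobody. Now $(*)$ completes the induction.

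\item At $u'$, agent 3 is never on $w_3$, so agent 2 always has utility $0$. If agent 1 also had utility $0$, placing agents 1 and 2 on $v_1$ and $v_2$ would be a Pareto improvement. Hence agent 1 obtains $p_1$ with certainty at $u'$. By $(*)$, she also does so at $u$.
\end{enumerate}
At $u$, item 1 places agent 2 on $w_2$ and item 3 places her on $v_2$. This is a contradiction.\qed
\end{proof}

On the full domain, one edge suffices against lotteries for cycles of every length.

\begin{theorem}\label{thm:lottery}
Let all weights be non-negative. If $\PG$ has an edge and $D$ has a cycle, then no randomized mechanism on the full domain is IR, PO, and SP.
\end{theorem}

\begin{proof}
Suppose that such a mechanism exists. The full domain contains the veto domain, so $k\ge3$ by Theorem~\ref{thm:veto}. Work on an edge $\{a,b\}$, and fix a rational $\varepsilon$ with $0<\varepsilon<1/(k2^{k-1})$.

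For each $S\subseteq\{1,\dots,k\}$, consider the profile in which agent $i\le k$ has valuation $(0,0)$ if $i\in S$ and $(-\varepsilon p_i,-\varepsilon p_i)$ otherwise. Let $q_i(S)$ be the probability that $i$ and $i+1$ occupy the two plots, in either order. As $k\ge3$, these $k$ events are disjoint, and $\phi_{i+1,i}=0$ by \eqref{eq:chord}.

We claim that
\begin{equation}\label{eq:total}
\sum_{i=1}^k q_i(S)=
\begin{cases}
0&\text{if }S=\emptyset,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
If $S=\emptyset$, placing $i$ and $i+1$ together gives $i+1$ negative utility, which IR forbids. Now let $j\in S$. An allocation belonging to none of the $k$ events gives everyone utility at most $0$. It is dominated by placing $j-1$ and $j$ together, which gives $j-1$ at least $(1-\varepsilon)p_{j-1}>0$ and everyone else $0$. So PO gives the second case.

Next, let $i\notin S$. Applying SP to agent $i$ with true valuation $(0,0)$ gives $q_i(S\cup\{i\})\ge q_i(S)$. With true valuation $(-\varepsilon p_i,-\varepsilon p_i)$, her expected utility is at most $p_iq_i(S)$, whereas reporting $(0,0)$ gives her at least $p_iq_i(S\cup\{i\})-\varepsilon p_i$. Hence
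\begin{equation}\label{eq:close}
0\le q_i(S\cup\{i\})-q_i(S)\le\varepsilon.
\end{equation}

Multiply \eqref{eq:total} by $(-1)^{|S|+1}$ and sum over all $S$. The right-hand sides add up to $1$. On the left, for each $i$, pair every set $S$ not containing $i$ with $S\cup\{i\}$. By \eqref{eq:close},
\[
1=\sum_{i=1}^k\ \sum_{S:\ i\notin S}(-1)^{|S|}\big(q_i(S\cup\{i\})-q_i(S)\big)\le k2^{k-1}\varepsilon<1,
\]
a contradiction.\qed
\end{proof}

Our last impossibility result measures how far lotteries can be forced from strategyproofness.

\begin{theorem}\label{thm:ratio}
Let all weights be non-negative, and let $C$ be a strongly connected component of $D$ of size $s\ge2$. Suppose that
\begin{enumerate}
\item[(a)] $\PG$ has $s$ pairwise adjacent plots, or
\item[(b)] all weights between distinct agents of $C$ are equal, and $\PG$ has a connected subgraph on $s$ plots.
\end{enumerate}
Then no randomized IR and PO mechanism on the full domain is $\alpha$-SP for any $\alpha<s$.
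\end{theorem}

\begin{proof}
Let $W$ be the set of $s$ plots given by (a) or (b), and let $p$ be the smallest positive weight within $C$. Agents outside $C$ veto all plots, and agents in $C$ veto all plots outside $W$. Call an allocation \emph{complete} if it places all of $C$ on $W$ and places nobody else.

In a complete allocation, agent $i$ on plot $v$ receives from her neighbors an amount $h_i(v)$ that does not depend on how the others are arranged. In case (a), it is $\sum_{j\in C\setminus\{i\}}\phi_{i,j}$. In case (b), it is $p$ times the number of plots in $W$ adjacent to~$v$.

Suppose that only a non-empty proper subset of $C$ is placed on $W$. Then some agent $i$, on some plot $v$, receives at most $h_i(v)-p$ from her neighbors. In case (a), strong connectivity gives an arc from a placed agent to an unplaced member of $C$. In case (b), connectivity gives an occupied plot adjacent to an empty plot of $W$.

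Fix $a\in W$ and a rational $\delta$ with $0<\delta<p/2$. For $i\in C$, let
\[
u_i(a)=p/2-h_i(a),\qquad u_i(v)=\delta-h_i(v)\quad(v\in W\setminus\{a\}).
\]
By the previous paragraph, the IR allocations are exactly the empty allocation and the complete ones. A complete allocation gives $p/2$ to the agent on $a$ and $\delta$ to the rest of $C$.

Take an IR, PO, and $\alpha$-SP mechanism. Some $i\in C$ gets $a$ with probability at most $1/s$, so her expected utility is at most $p/(2s)+\delta$. Suppose that she vetoes every plot except $a$. The IR allocations are now the empty one and the complete ones with $i$ on $a$. The empty one is not PO, so she obtains $p/2$ with certainty. Thus $p/2\le\alpha\,(p/(2s)+\delta)$. Letting $\delta$ decrease to $0$ gives $\alpha\ge s$.\qed
\end{proof}

\section{Achieving IR, PO, and Exact or Approximate SP}

A single mechanism gives the converse to Theorems~\ref{thm:det} and~\ref{thm:lottery} and matches the bound of Theorem~\ref{thm:ratio}.

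\begin{theorem}\label{thm:mech}
For every plot graph and weights of any sign, there is a randomized mechanism on the full domain that is IR, PO, and $s$-SP. If $D$ is acyclic or $\PG$ has no edge, there is a deterministic one that is IR, PO, and SP.
\end{theorem}

\begin{proof}
Number the strongly connected components $C_1,\dots,C_r$ of $D$ so that each arc between different components points to the earlier one. List the agents component by component, ordering each component uniformly at random and independently. Return an IR allocation whose vector of reported utilities is lexicographically largest in this order, breaking remaining ties by a fixed rule. One exists because the empty allocation is IR. A Pareto improvement would be IR and lexicographically larger, so the outcome is PO.

Fix an agent $i\in C_t$ and the reports of the others. Let $B=C_1\cup\dots\cup C_{t-1}$, and condition on the order of $B$. Let $L$ be the lexicographically largest vector of utilities for $B$ among the IR allocations that place only agents of $B$. This vector does not depend on the report of $i$.

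Whatever $i$ reports, the mechanism gives $B$ the vector $L$. It gives at least $L$ lexicographically, because the allocations defining $L$ are IR for everyone. For the converse, take any IR allocation and remove all agents outside $B$. No arc of $D$ leaves $B$, so nobody in $B$ loses utility. The result is one of the allocations defining~$L$. Hence no IR allocation gives $B$ a lexicographically larger vector.

Let $\mathcal{X}$ be the set of allocations that give $B$ the vector $L$ and give every agent other than $i$ non-negative reported utility. This set does not depend on the report of $i$, and it always contains the outcome. Let $\mu$ be the largest true utility of $i$ over $\mathcal{X}$. Then no report gives her more than $\mu$.

Some allocation in $\mathcal{X}$ places only agents of $B$, so $\mu\ge0$. Consequently, an allocation in $\mathcal{X}$ attaining $\mu$ is IR when $i$ is truthful. If she is truthful and comes first in $C_t$, she therefore obtains $\mu$. She comes first with probability $1/|C_t|\ge1/s$, and otherwise she obtains at least $0$. Her truthful expected utility is thus at least $\mu/s$. Averaging over the order of $B$ shows that the mechanism is $s$-SP.

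If $D$ is acyclic, all components are single agents, so the mechanism is deterministic and SP. If $\PG$ has no edge, the weights do not affect any utility, and we may replace them by zeros.\qed
\end{proof}

The mechanism keeps its properties when restricted to the veto domain. Combining it with Theorems~\ref{thm:det}, \ref{thm:lottery}, and~\ref{thm:ratio}, respectively, gives the characterization.

\begin{corollary}
\begin{enumerate}
\item On the veto domain, and also on the full domain, a deterministic IR, PO, and SP mechanism exists if and only if $\PG$ has no edge or $D$ is acyclic.
\item For non-negative weights on the full domain, the same condition characterizes the existence of a randomized IR, PO, and SP mechanism.
\item For any fixed non-negative weights, the least $\alpha$ such that every plot graph admits a randomized IR, PO, and $\alpha$-SP mechanism on the full domain is~$s$.
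\end{enumerate}
\end{corollary}

The following remarks describe the scope of these results.

\begin{remark}[Finite values]
In Theorems~\ref{thm:det}--\ref{thm:ratio}, the value $-\infty$ can be replaced by any rational below $-\sum_{i\ne j}|\phi_{i,j}|$. IR still forbids such a plot, and none of the manipulations used places an agent on a plot that she truly vetoes.
\end{remark}

\begin{remark}[Private weights]
Letting agents also misreport their weights only adds incentive constraints, so the impossibility results persist. The proof of Theorem~\ref{thm:mech} also works with reported weights, provided that positive weights are allowed only on the arcs of a public graph $D$. Negative weights, including $-\infty$, may be reported freely.
\end{remark}

\begin{remark}[Unacceptable neighbors]
The second theorem of \citet{Aziz21} concerns unacceptable neighbors. The proof of Theorem~\ref{thm:lottery} extends it to every finite factor. Take two adjacent plots of value $0$ and $k\ge3$ agents with $\phi_{i,i+1}=1$. Agent $i$ reports only whether $\phi_{i,i-1}$ is $0$ or $-\infty$, and all other weights are $0$. Let $S$ be the set of agents reporting $0$. IR and PO again give \eqref{eq:total}. Under either type, agent $i$ has positive utility exactly when she is next to $i+1$. A deterministic $\alpha$-SP mechanism therefore has $q_i(S)=q_i(S\cup\{i\})$, and the alternating sum gives $1=0$.
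\end{remark}

\begin{remark}[Open cases]
On the veto domain, we have not determined whether lotteries can achieve the three properties when $k\ge3$ and the plot graph lacks the path required by Theorem~\ref{thm:veto}. Nor have we determined the optimal factor for lotteries on that domain, since Theorem~\ref{thm:ratio} uses finite negative plot values. Our lower bounds for lotteries also leave open the case of weights of mixed sign.
\end{remark}

\begin{thebibliography}{11}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1998)]{AbSo98}
A.~Abdulkadiro\u{g}lu and T.~S\"onmez.
Random serial dictatorship and the core from random endowments in house allocation problems.
\emph{Econometrica}, 66(3):689--701, 1998.

\bibitem[Alcalde and Barber\`a(1994)]{AlBa94}
J.~Alcalde and S.~Barber\`a.
Top dominance and the possibility of strategy-proof stable solutions to matching problems.
\emph{Economic Theory}, 4(3):417--435, 1994.

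\bibitem[Alon et~al.(2011)]{AFPT11}
N.~Alon, F.~Fischer, A.~D. Procaccia, and M.~Tennenholtz.
Sum of us: Strategyproof selection from the selectors.
In \emph{Proceedings of TARK}, 2011. arXiv:0910.4699.

\bibitem[Aziz(2021)]{Aziz21}
H.~Aziz.
Individually rational land and neighbor allocation: Impossibility results.
arXiv:2106.03000, 2021.

\bibitem[Aziz et~al.(2013)]{ABH13}
H.~Aziz, F.~Brandt, and P.~Harrenstein.
Pareto optimality in coalition formation.
\emph{Games and Economic Behavior}, 82:562--581, 2013.

\bibitem[Chen et~al.(2011)]{CDZ11}
N.~Chen, X.~Deng, and J.~Zhang.
How profitable are strategic behaviors in a market?
In \emph{Proceedings of ESA}, 2011.

\bibitem[Elkind et~al.(2020)]{EPTZ20}
E.~Elkind, N.~Patel, A.~Tsang, and Y.~Zick.
Keeping your friends close: Land allocation with friends.
arXiv:2003.03558, 2020.

\bibitem[Hosseini et~al.(2024)]{HNR24}
H.~Hosseini, S.~Narang, and S.~Roy.
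Strategyproof matching of roommates and rooms.
arXiv:2412.13887, 2024.

\bibitem[Rodr\'{\i}guez-\'Alvarez(2009)]{Rodr09}
C.~Rodr\'{\i}guez-\'Alvarez.
Strategy-proof coalition formation.
\emph{International Journal of Game Theory}, 38:431--452, 2009.

\bibitem[S\"onmez(1999)]{Sonm99}
T.~S\"onmez.
Strategy-proofness and essentially single-valued cores.
\emph{Econometrica}, 67(3):677--689, 1999.

\bibitem[Walker(1980)]{Walk80}
M.~Walker.
On the nonexistence of a dominant strategy mechanism for making optimal public decisions.
\emph{Econometrica}, 48(6):1521--1540, 1980.

\end{thebibliography}

\end{document}
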